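\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\bk}{\bar\kappa}

\begin{document}
\title{Delay compensation of multi-input distinct delay nonlinear systems\\
with worst-case optimal tolerance to predictor errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurate a black-box predictor must be to compensate distinct
input delays. The plant is assumed forward complete and, without delays,
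globally stabilized by a locally Lipschitz feedback. Given a predictor whose
horizon is the longest delay, we design a sampled controller that, with fast
enough sampling, achieves semi-global practical stability for every uniform
error below the measurement-error margin of the \emph{delay-free} loop. Without
disturbances, the residual is set by the delay-free gain, with no amplification
by the delays or the number of inputs. Both requirements are sharp in the worst
case over plants. For any larger error, or any shorter horizon and any positive
error, there is a family of plants sharing one such predictor that no
deterministic causal controller keeps bounded. We also show that the existing
cascaded predictor feedback can diverge from large initial states under
arbitrarily small errors, and that neural operators attain the accuracy we need
on bounded sets of measurable inputs.
\end{abstract}

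\section{Introduction}
Consider the nonlinear plant with $m$ delayed scalar inputs
\begin{equation}\label{eq:plant}
\dot X(t)=f\big(X(t),U_1(t-D_1),\dots,U_m(t-D_m)\big)+d(t).
\end{equation}
Here $X\in\R^n$, $0<D_1\le\dots\le D_m=:D$, and $f$ is locally Lipschitz with
$f(0,0)=0$. The disturbance $d$ and the initial input histories are measurable
and bounded. We write $v_i(t):=U_i(t-D_i)$ for the input that reaches the plant
at time $t$, and measure the full state by
\[
\Gamma(t):=|X(t)|+\sum_{i=1}^m\ \sup_{t\le s<t+D_i}|v_i(s)|.
\]
Predictor feedback starts from a controller designed for the plant without
delays.

\begin{assumption}\label{as:gas}
There is a locally Lipschitz $\kappa=(\kappa_1,\dots,\kappa_m)$ with
$\kappa(0)=0$ for which the origin of $\dot\xi=f(\xi,\kappa(\xi))$ is globally
asymptotically stable.
\end{assumption}

The exact design of Bekiaris-Liberis and Krstic \cite{BK} applies
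$U_i(t)=\kappa_i(P_i(t))$ with $P_i(t)=p(t+D_i)$, where $p(t)=X(t)$ and
\begin{equation}\label{eq:exact}
p'(s)=f(p(s),u(s)),\qquad
u_i(s)=\begin{cases}v_i(s),&s<t+D_i,\\ \kappa_i(p(s)),&s\ge t+D_i.\end{cases}
\end{equation}
Bajraktari, Bhan, Krstic and Shi \cite{BBKS} replace \eqref{eq:exact} by a
cascade of $m$ approximate operators, each with error $\epsilon$. For $d=0$,
their main result \cite[Theorem 10]{BBKS} is the semi-global estimate
\begin{equation}\label{eq:old}
\Gamma(t)\le\beta(\Gamma(0),t)+\alpha_1(m\epsilon)
\quad\text{for}\quad\epsilon<\alpha_1^{-1}(\overline{\mathcal B})/m,
\end{equation}
where $\overline{\mathcal B}$ is the size of the training region and
$\alpha_1$ depends on the delays. They assume that the plant and every
partially closed loop are forward complete, and that the delay-free loop is
input-to-state stable (ISS).

This leaves open whether the loss in $m$ and in the delays belongs to the
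problem or to the controller. With distinct delays, a slow channel commits its
input on the premise that the faster channels will later act exactly. Their
errors then grow for up to $D_m-D_1$ time units before the slow channel can
respond. We remove this mechanism, and make three contributions.
\begin{enumerate}
\item With one predictor of horizon $D$, a new feedback law tolerates every
error below the measurement-error margin of the delay-free loop, and inherits
the gain of that loop (Theorem \ref{thm:main}). Small disturbances are allowed,
and after start-up each channel still reacts within its own delay.
\item In the worst case over plants, no deterministic causal controller
tolerates a larger error or a shorter horizon (Theorem \ref{thm:lower}).
\item The change of controller is necessary. Under the law of \cite{BBKS}, the
residual can grow like $e^{D_m-D_1}$, and arbitrarily small errors can cause
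divergence from large initial states (Examples \ref{ex:lin} and \ref{ex:div}).
The latter also shows that the target system in \cite[Lemma 11]{BBKS} is not
valid in general. We use no result of \cite{BBKS}.
\end{enumerate}

\emph{(a) Predictors for nonlinear systems:}
Exact nonlinear predictor feedback originates in \cite{K10}. For a single
delay, Karafyllis and Krstic \cite{KK} obtain global asymptotic stability with
numerical predictors, assuming local exponential stabilizability. They refine
the discretization as the state requires, which a black box of fixed accuracy
does not permit. Our design borrows two ideas. One is \emph{prediction
consistency} from networked control \cite{GPW,FGPV}: the inputs used in a
prediction should be the ones later applied, so that prediction errors act as
measurement errors. The other is to replan only when a discrepancy crosses a
threshold, as in event-triggered predictive control \cite{LS}. With distinct
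delays these ideas conflict, because replanning a fast channel invalidates
commands already sent on a slow one. Lemma \ref{lem:error} controls this
effect. Our lower bound fixes the unknown dynamics along the trajectory, in the
spirit of \cite{XG}.

\emph{(b) Learned predictors:}
Neural operator predictors were proposed in \cite{BQKS}, and extended to
unknown delays in \cite{BKS} and to sampled measurements in \cite{BQuKS}. These
works treat one common delay and give sufficient error bounds. To our
knowledge, \eqref{eq:old} is the best published estimate for black-box
predictors with distinct delays. The approximation theorems in
\cite{BBKS,BQKS,BQuKS} rest on \cite{LLS} and require a compact set of $C^1$
histories; see \cite{ZRS} for rates under regularity conditions. Our inputs
have jumps, so we prove an approximation theorem for all measurable inputs with
a given bound.

\emph{(c) Notation:}
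We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and
$\|\cdot\|$ for the supremum norm of a function. For $\R^m$-valued $u$, we set
$\|u\|_\Sigma:=\sum_i\|u_i\|$. Also $[m]:=\{1,\dots,m\}$,
$a_+:=\max\{a,0\}$, and $K(s):=\sum_i\max_{|\xi|\le s}|\kappa_i(\xi)|$. Numbers
of statements in \cite{BBKS} refer to its arXiv version.

\section{A single predictor operator for all channels}
We place one condition on the plant besides Assumption \ref{as:gas}.

\begin{assumption}\label{as:fc}
For every initial state and every measurable, locally bounded input $u$, the
solution of $\dot\xi=f(\xi,u)$ exists for all $t\ge0$.
\end{assumption}

\begin{definition}[Predictor operator]\label{def:op}
For $X\in\R^n$ and a bounded measurable $u:[0,\varphi)\to\R^m$, let
$\cP(X,u)$ be the solution $p$ of
\[
p(x)=X+\int_0^xf(p(s),u(s))\,ds,\qquad x\in[0,\varphi].
\]
A map $\hat\cP$ is an \emph{$\epsilon$-predictor of horizon $\varphi$ on
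$(B,\bar U)$} if $\|\hat\cP(X,u)-\cP(X,u)\|\le\epsilon$ whenever $|X|\le B$ and
$\|u\|_\Sigma\le\bar U$. We call such pairs $(X,u)$ \emph{admissible}.
\end{definition}

Up to a rescaling of time, $\cP$ is the first of the $m$ operators of
\cite{BBKS}. The map $\hat\cP$ need not be continuous or causal, and its values
on other pairs are arbitrary. Until Section \ref{sec:sharp} we take
$\varphi=D$.

\subsection{Bounds on the predictor operator}
For a forward complete system, the states reachable in bounded time from a
bounded set, with inputs in a compact set, form a bounded set
\cite[Proposition 5.1]{LSW}. Hence the supremum of $\|\cP(X,u)\|$ over
$|X|+\|u\|_\Sigma\le s$ is finite and nondecreasing in $s$. It tends to zero
with $s$, by $f(0,0)=0$ and Gronwall's inequality. So there is
$\rho\in\mathcal K_\infty$, with $\rho(s)\ge s$, such that
\begin{equation}\label{eq:rho}
\|\cP(X,u)\|\le\rho\big(|X|+\|u\|_\Sigma\big).
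\end{equation}
Given $(B,\bar U)$, we fix $M,L>0$ such that
\begin{equation}\label{eq:ML}
|f(\xi,u)|\le M,\qquad
|f(\xi,u)-f(\tilde\xi,\tilde u)|\le L\big(|\xi-\tilde\xi|+|u-\tilde u|_1\big)
\end{equation}
on the set $\{|\xi|\le\rho(B+\bar U),\ |u|_1\le\bar U\}$. All exact predictions
from admissible pairs remain in this set.

\subsection{Neural operator approximation on measurable inputs}
We use the averaging architecture of \cite{LLS}. The bounded set of inputs is
not compact in the supremum norm. However, as in the theory of relaxed controls
\cite{W}, inputs affect the state only through integrals, and this suffices.

\begin{theorem}\label{thm:no}
Let Assumption \ref{as:fc} hold. For all $B,\bar U,\epsilon>0$ there are
finite $\tanh$ networks $R$ and $Q$ such that
\[
\hat\cP(X,u)(x)=Q\Big(\tanh\int_0^DR(X,u(s),s)\,ds,\ x\Big),
\]
with $\tanh$ acting componentwise, is an $\epsilon$-predictor of horizon $D$ on
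$(B,\bar U)$.
\end{theorem}

\begin{proof}
Fix $\eta>0$ and let $\omega_x(s):=\min\{1,(x-s)_+/\eta\}$. On the compact set
$\{|\xi|\le B,\ |u|_1\le\bar U,\ 0\le s\le D\}$, consider the functions
\[
(\xi,u,s)\mapsto\xi_a/D,\qquad(\xi,u,s)\mapsto\omega_x(s)f_a(p(s),u),
\]
where $a\in[n]$, $x\in[0,D]$, and $p$ is any exact prediction from an
admissible pair. By \eqref{eq:ML}, this family is bounded and equi-Lipschitz.
By the Arzel\`a--Ascoli theorem and the density of $\tanh$ networks in the
continuous functions on a compact set \cite{P}, there are networks
$R_1,\dots,R_J$ such that each member of the family is uniformly within $\eta$
of one of them. Put $R=(R_1,\dots,R_J)$ and
$F(X,u):=\int_0^DR(X,u(s),s)\,ds$.

Take admissible pairs $(X,u)$ and $(\tilde X,\tilde u)$, with predictions $p$
and $\tilde p$, whose values of $F$ differ by at most $\eta$ in each component.
For each member of the family, the integrals along the two pairs differ by at
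most $(1+2D)\eta$. With $\eta_1:=\sqrt n(1+2D)\eta$, this gives
\[
|X-\tilde X|\le\eta_1,\qquad
\Big|\int_0^x\big[f(p,u)-f(p,\tilde u)\big]ds\Big|\le\eta_1+2M\eta .
\]
Gronwall's inequality yields $\|p-\tilde p\|\le2(\eta_1+M\eta)e^{LD}$. Choose
$\eta$ so that this is at most $\epsilon/2$.

The closure $\mathcal S$ of the range of $F$ is compact. Cover it by finitely
many open cubes of half-width $\eta$ centered at points $F(X^l,u^l)$, and let
$(\pi_l)$ be a subordinate continuous partition of unity. The function
$\Psi(y,x):=\sum_l\pi_l(y)\cP(X^l,u^l)(x)$ is continuous, and
$\Psi(F(X,u),\cdot)$ is within $\epsilon/2$ of $\cP(X,u)$. It remains to choose
$Q$ within $\epsilon/2$ of $(y,x)\mapsto\Psi(\operatorname{artanh}y,x)$ on the
compact set $\tanh(\mathcal S)\times[0,D]$.
\end{proof}

\section{Stability up to the delay-free margin}
Our benchmark is the delay-free loop with measurement errors $e_i$,
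\begin{equation}\label{eq:free}
\dot\xi=f\big(\xi,\kappa_1(\xi+e_1),\dots,\kappa_m(\xi+e_m)\big)+d.
\end{equation}

\begin{definition}[Margin]\label{def:margin}
Fix \emph{gains} $(\beta,\alpha,c)$, where $\beta\in\mathcal{KL}$ satisfies
$\beta(s,0)\ge s$, $\alpha\in\mathcal K$, and $c\in(0,\infty]$. The
\emph{margin} $\mu(r)$ is the largest $\mu\in[0,\infty]$ with the following
property. Whenever $e_i,d$ are measurable,
$\delta:=\max_i\|e_i\|+c\|d\|<\mu$ and $|\xi(0)|\le r$, the solution of
\eqref{eq:free} satisfies
\[
|\xi(t)|\le\beta(|\xi(0)|,t)+\alpha(\delta),\qquad t\ge0.
\]
We set $\infty\cdot0=0$, so that $c=\infty$ restricts attention to $d=0$.
\end{definition}

The next lemma records standard robustness facts in the form we need.

\begin{lemma}\label{lem:margin}
Let Assumption \ref{as:gas} hold.
\begin{enumerate}
\item[(i)] There are gains $(\beta,\alpha,1)$ for which $\mu(r)>0$ for every
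$r>0$.
\item[(ii)] Suppose $\dot\xi=f(\xi,\kappa(\xi)+w)$ is ISS, with
$|\xi(t)|\le\beta(|\xi(0)|,t)+\gamma(\sup_{[0,t]}|w|_1)$. Let $\Lambda_0>0$
bound the sum of the Lipschitz constants of the $\kappa_i$ on
$\{|\xi|\le B_0\}$. For the gains $(\beta,\gamma(\Lambda_0\,\cdot),\infty)$, we
have $\mu(r)\ge\mu_0$ whenever
$\beta(r,0)+\gamma(\Lambda_0\mu_0)+\mu_0\le B_0$. If $\kappa$ is globally
Lipschitz, we may take $B_0=\infty$, and then $\mu\equiv\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The converse Lyapunov theorem \cite{TP} gives a smooth $W$ and
$a_1,a_2\in\mathcal K_\infty$ with $a_1(|\xi|)\le W(\xi)\le a_2(|\xi|)$ and
$\nabla W\cdot f(\xi,\kappa(\xi))\le-W$. By compactness, for each integer
$j\ge1$ there is $\delta_j>0$ such that $\dot W\le-W/2$ along \eqref{eq:free}
on $\{1/j\le W\le j+1\}$ whenever $\delta\le\delta_j$. Take $\delta_j$ strictly
decreasing to zero, and choose $a_3\in\mathcal K$ with
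$a_3(\delta_{j+1})=1/j$.

Let $j_0\ge a_2(r)$ and $0<\delta<\delta_{j_0}$. Then
$\delta\in(\delta_{j+1},\delta_j]$ for some $j\ge j_0$, so
$W(\xi(t))\le\max\{e^{-t/2}W(\xi(0)),1/j\}$ with $1/j\le a_3(\delta)$. The case
$\delta=0$ is immediate. Thus $\mu(r)\ge\delta_{j_0}$ for
$\beta(s,t)=a_1^{-1}(e^{-t/2}a_2(s))$ and $\alpha=a_1^{-1}\circ a_3$.

(ii) Let $\delta<\mu_0$. As long as $|\xi|\le B_0-\delta$, the inputs
$w_i=\kappa_i(\xi+e_i)-\kappa_i(\xi)$ satisfy $|w|_1\le\Lambda_0\delta$. The
ISS estimate then gives $|\xi|\le B_0-\mu_0<B_0-\delta$, so it applies for all
time.
\end{proof}

We now describe the controller. Its parameters are a radius $B$, a level
$\be>0$ and an integer $N\ge1$. Let $h=D/N$, $t_k=kh$ and
$I_k=[t_k,t_{k+1})$. Let $\Pi$ be the projection onto $\{|\xi|\le B\}$, and put
$\bk:=\kappa\circ\Pi$.

The controller stores predicted states $z_j$, $j\ge N$, and a \emph{schedule}
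$V:[0,\infty)\to\R^m$ of inputs indexed by arrival time. Initially
$V_i(s)=U_i(s-D_i)$ for $s<D_i$, and $V_i(s)=0$ otherwise. At time $t_k$, set
\begin{gather*}
\tau_i^k:=\max\{D,t_k+D_i\},\qquad J_k:=\{\max\{N,k\},\dots,k+N\},\\
\hat q(s):=\hat\cP\big(X(t_k),V(t_k+\cdot)\big)(s-t_k),
\end{gather*}
where $\hat q$ always uses the current schedule on $[t_k,t_k+D)$. To
\emph{refresh} cell $j$ means to set $z_j:=\hat q(t_j)$, and then
$V_i(s):=\bk_i(z_j)$ for all $i\in[m]$ and all $s\in I_j$ with
$s\ge\tau_i^k$. Step $k$ has three parts.
\begin{enumerate}
\item[(C1)] If $|\hat q(t_j)-z_j|>3\be$ for some $j\in J_k\setminus\{k+N\}$,
refresh all cells of $J_k\setminus\{k+N\}$ in increasing order. We call this a
\emph{sweep}.
\item[(C2)] Refresh cell $k+N$.
\item[(C3)] Send $U_i(t)=V_i(t+D_i)$ for $t\in I_k$ and $i\in[m]$.
\end{enumerate}
The test in (C1) is empty for $k=0$, and afterwards involves only states $z_j$
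defined at earlier steps. The schedule on $[0,D)$ is never changed, so feedback
begins to reach the plant in all channels at time $D$.

Let $\Lambda_i$ be a Lipschitz constant of $\bk_i$ on $\R^n$. With $L$ from
\eqref{eq:ML}, put
\[
\Lambda:=\textstyle\sum_i\Lambda_i,\qquad E:=e^{L(1+2\Lambda)D},\qquad
C:=8E^3D.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:gas} and \ref{as:fc} hold. Fix gains
$(\beta,\alpha,c)$, a radius $r>0$, and numbers
\begin{equation}\label{eq:threshold}
0\le\epsilon<\be\le\bar\delta<\mu(r).
\end{equation}
Set $B:=\beta(r,0)+\alpha(\bar\delta)+1$ and $\bar U:=r+K(B)$. Apply
{\rm(C1)--(C3)} to \eqref{eq:plant}, with any $\epsilon$-predictor of horizon
$D$ on $(B,\bar U)$ and any $N\ge MD/(\be-\epsilon)$.
\begin{enumerate}
\item[(i)] Suppose that
\[
r_0:=\rho(\Gamma(0))+C\|d\|\le r,\qquad
\delta:=\be+(C+c)\|d\|\le\bar\delta .
\]
Then the solution exists for all $t\ge0$, and
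\begin{equation}\label{eq:main}
|X(t)|\le\Xi(t):=\beta\big(r_0,(t-D)_+\big)+\alpha(\delta),\qquad
\Gamma(t)\le2\Xi(t)+K\big(\Xi(t)+\delta\big).
\end{equation}
\item[(ii)] If in addition $ED\|d\|\le\be$, then no sweep occurs, and each step
needs one evaluation of $\hat\cP$.
\item[(iii)] Let $\Gamma(0)\le r$, with $d$ of any size. At each
$t_k\ge D-D_1$ at which the solution exists and $|X(t_k)|\le B$,
\[
\big|U_i(t_k)-\bk_i(P_i(t_k))\big|\le4\Lambda_iE\,\be,\qquad i\in[m],
\]
where $P_i$ is the exact predictor \eqref{eq:exact} for the law $\bk$.
\end{enumerate}
\end{theorem}

We first compare this with \eqref{eq:old}. For $d=0$ and
$\Gamma(0)\le\rho^{-1}(r)$, the inequality $K(a+b)\le K(2a)+K(2b)$ turns
\eqref{eq:main} into
\[
\Gamma(t)\le\bar\beta(\Gamma(0),t)+\bar\alpha(\be),\qquad
\bar\alpha(s):=2\alpha(s)+K\big(2\alpha(s)+2s\big),
\]
with $\bar\beta\in\mathcal{KL}$. The level $\be$ may be taken arbitrarily close
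to $\epsilon$. The function $\bar\alpha$ depends on the delay-free loop alone,
and neither $\bar\alpha$ nor $\bar\beta$ depends on $r$. The factor $m$ is
absent from both the residual and the threshold. The delays enter the threshold
only through the radius $r\ge\rho(\Gamma(0))$ of the initial transient.

By Lemma \ref{lem:margin}(i) and Theorem \ref{thm:no}, every bounded set of
initial conditions is covered by some neural operator. If the delay-free loop
is ISS and $\kappa$ is globally Lipschitz, then for $d=0$ every finite
$\epsilon$ is tolerated on every bounded set.

Part (iii) distinguishes the design from simply padding all delays to $D$.
After start-up, channel $i$ responds to the current measurement as the exact
law of \cite{BK} does, up to $O(\be)$. There are also costs: a sweep takes up
to $N$ further evaluations, and both the sampling rate and the disturbance gain
$C$ depend on the delays.

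The proof takes two subsections. Throughout, $\Gamma(0)\le r$, which in (i)
follows from $\rho(s)\ge s$.

\subsection{The schedule and the exact predictors}
Let $V^k$ and $z_j^k$ denote the memory after step $k$. Later steps write to
channel $i$ only at times $s\ge\tau_i^{k+1}$. Together with (C3), this gives
\begin{equation}\label{eq:frozen}
v_i(s)=V_i^k(s)\quad\text{for }s<\tau_i^{k+1}.
\end{equation}
Whenever $z_j$ changes, the entries of cell $j$ at times $s\ge\tau_i^k$ are
rewritten. Since $\tau_i^k$ is nondecreasing in $k$, induction gives
\begin{equation}\label{eq:pending}
V_i^k(s)=\bk_i(z_j^k)\quad\text{for }j\in J_k,\ s\in I_j,\ s\ge\tau_i^k.
\end{equation}
Each entry of $V_i$ is zero, a value of the initial history, or a value of
$\bk_i$. Hence $\|V\|_\Sigma\le\Gamma(0)+K(B)\le\bar U$ at all times. In
particular, every query at step $k$ is admissible if $|X(t_k)|\le B$.

For such $k$ we define two curves on $[t_k,t_k+D]$, both starting at $X(t_k)$.
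The first is
\[
q^k(s):=\cP\big(X(t_k),V^k(t_k+\cdot)\big)(s-t_k).
\]
The second, $p^k$, solves $p'=f(p,u)$ with $u_i=V_i^k$ before $\tau_i^k$ and
$u_i=\bk_i(p)$ from $\tau_i^k$ on. This input also satisfies
$\|u\|_\Sigma\le\bar U$. By \eqref{eq:rho}, $p^k$ exists on the whole interval,
and \eqref{eq:ML} applies to both curves.

\begin{lemma}\label{lem:track}
If $|X(t_k)|\le B$, then $|z_j^k-p^k(s)|\le4E\be$ for all $j\in J_k$ and all
$s\in I_j\cap[t_k,t_k+D]$.
\end{lemma}

\begin{proof}
Suppose cell $j$ is refreshed at step $k$. The schedule used in that refresh
agrees with $V^k$ on $[t_k,t_j)$, because cells are refreshed in increasing
order. The exact operator is causal, so $|z_j^k-q^k(t_j)|\le\epsilon$.

If cell $j$ is not refreshed, there was no sweep. The schedule on
$[t_k,t_k+D)$ is then unchanged, and the test in (C1) gives
$|z_j^k-q^k(t_j)|\le3\be+\epsilon$. Since $Mh\le\be-\epsilon$, in both cases
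$|z_j^k-q^k(s)|\le4\be$ for the stated $s$.

Let $\phi:=4\be+|q^k-p^k|$, so that $|z_j^k-p^k(s)|\le\phi(s)$. The $i$th
inputs of $q^k$ and $p^k$ agree before $\tau_i^k$. By \eqref{eq:pending}, they
differ by at most $\Lambda_i\phi$ afterwards. Therefore
$\phi(s)\le4\be+L(1+\Lambda)\int_{t_k}^s\phi$, and Gronwall's inequality gives
$\phi\le4E\be$.
\end{proof}

\subsection{Reduction to the delay-free loop}
The key step is that the predictor error enters \eqref{eq:free} with
coefficient one. Only the disturbance is amplified.

\begin{lemma}\label{lem:error}
Suppose the solution exists on $[0,T]$, $T\ge D$, and satisfies $|X|\le B$
there. Then there are measurable functions $e_i$ such that
\[
v_i(t)=\kappa_i\big(X(t)+e_i(t)\big),\qquad|e_i(t)|\le\be+C\|d\|,
\qquad t\in[D,T].
\]
If $ED\|d\|\le\be$, no sweep occurs in $[0,T]$.
\end{lemma}

\begin{proof}
Given $t\in[D,T]$ and $i\in[m]$, choose $k$ and $j$ with $t-D_i\in I_k$ and
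$t\in I_j$. Then $j\in J_k$ and $\tau_i^k\le t<\tau_i^{k+1}$. By
\eqref{eq:frozen} and \eqref{eq:pending}, $v_i(t)=\kappa_i(\Pi z_j^k)$. Put
$e_i(t):=\Pi z_j^k-X(t)$. Since $\Pi$ is nonexpansive and fixes $X(t)$,
\begin{equation}\label{eq:e}
|e_i(t)|\le|z_j^k-X(t)|.
\end{equation}

\emph{Case 1: $ED\|d\|\le\be$.}
Let $t_k\le T$, and suppose inductively that no sweep occurred before step $k$.
A state $z_j$ tested at step $k$ was created at step $l=j-N$, where
$l<k\le j$, and $|z_j-q^l(t_j)|\le\epsilon$. The schedule on $[t_l,t_j)$ has
not changed since then. By \eqref{eq:frozen}, $X$ and $q^l$ have the same input
on $[t_l,t_k)$, so
\[
|X(t_k)-q^l(t_k)|\le D\|d\|e^{L(t_k-t_l)}.
\]
The exact prediction from $X(t_k)$ has the same input as $q^l$ on $[t_k,t_j)$.
At $t_j$ the two therefore differ by at most $De^{LD}\|d\|\le\be$. Thus
$|\hat q(t_j)-z_j|\le2\epsilon+\be\le3\be$, and there is no sweep at step $k$.

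Consequently no $z_j$ is revised during $[0,T]$. For $t\in I_j\cap[D,T]$, we
compare $X$ with $q^{j-N}$ on $[t_{j-N},t_j]$ in the same way, and obtain
\[
|z_j-X(t)|\le\epsilon+ED\|d\|+(M+\|d\|)h\le\be+2ED\|d\|.
\]

\emph{Case 2: $ED\|d\|>\be$.}
Sweeps may now change inputs on which earlier commands relied. We handle all
steps at once, by a Gronwall argument in the prediction horizon. For
$x\in[0,D]$, define
\[
G(x):=\sup\big\{|p^k(t_k+y)-X(t_k+y)|:\ k\ge0,\ 0\le y\le x,\ t_k+y\le T\big\}.
\]
This function is bounded and nondecreasing.

With $t,i,k,j$ as in \eqref{eq:e}, let $s_0:=t_k+D_i$. Then $0\le t-s_0<h$ and
$|t_j-s_0|<h$. Passing from $z_j^k$ to $X(t)$ through $p^k(t_j)$, $p^k(s_0)$
and $X(s_0)$, and using Lemma \ref{lem:track}, we get
\begin{equation}\label{eq:eG}
|e_i(t)|\le4E\be+Mh+G(D_i)+(M+\|d\|)h\le\eta+G(D_i),
\end{equation}
where $\eta:=6E\be+D\|d\|$.

Next take any $k$ and any $s=t_k+y\le T$ with $y\in[0,D]$. If $s<\tau_i^k$, the
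$i$th inputs of $p^k$ and $X$ agree at $s$. Otherwise $s\ge D$ and $y\ge D_i$.
By \eqref{eq:eG} and the monotonicity of $G$, the inputs then differ by
\[
\big|\bk_i(p^k(s))-\bk_i(X(s)+e_i(s))\big|\le\Lambda_i\big(2G(y)+\eta\big).
\]
Integrating the difference of the two differential equations, and taking the
supremum, yields
\[
G(x)\le D\|d\|+L(1+2\Lambda)\int_0^x\big(\eta+G(y)\big)\,dy .
\]
Hence $\eta+G(D)\le E(\eta+D\|d\|)=E(6E\be+2D\|d\|)$. As $\be<ED\|d\|$, this is
at most $8E^3D\|d\|=C\|d\|$. The claim follows from \eqref{eq:eG}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The input on each $I_k$ is bounded, measurable and determined at $t_k$. So
there is a unique maximal solution, and it continues as long as $X$ is bounded.

Under the hypotheses of (i), $|X(0)|\le r<B$. Let $T$ be any time such that
$|X|\le B$ on $[0,T]$. On $[0,D)$ the input is the initial schedule. Comparison
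with $q^0$, together with \eqref{eq:rho}, gives
\[
|X(t)|\le\rho(\Gamma(0))+ED\|d\|\le r_0\le\Xi(t),\qquad t\le\min\{T,D\}.
\]
If $T\ge D$, Lemma \ref{lem:error} shows that $X$ solves \eqref{eq:free} on
$[D,T]$. Extend each $e_i$ by zero beyond $T$. We have $|X(D)|\le r_0\le r$ and
$\max_i\|e_i\|+c\|d\|\le\delta<\mu(r)$, so Definition \ref{def:margin} gives
$|X|\le\Xi$ on $[D,T]$. Since $\Xi\le B-1$, the norm $|X|$ never reaches $B$.
Thus the solution is global and $|X|\le\Xi$ throughout.

For $s\ge\max\{t,D\}$, the input $v_i(s)$ is the value of $\kappa_i$ at a point
of norm at most $\Xi(t)+\delta$. These inputs contribute at most
$K(\Xi(t)+\delta)$ to $\Gamma(t)$. Inputs with $s<D$ enter $\Gamma(t)$ only if
$t<D$, and then contribute at most $\Gamma(0)\le\Xi(t)$. This proves (i).

Part (ii) follows from Lemma \ref{lem:error}, since without a sweep (C1) and
(C2) use the same query. In (iii) we have $\tau_i^k=t_k+D_i$ for all $i$, so
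$P_i(t_k)=p^k(t_k+D_i)$. The estimate follows from \eqref{eq:pending} and Lemma
\ref{lem:track} at $s=t_k+D_i$.
\end{proof}

\section{Sharpness of the error bound}\label{sec:sharp}
In this section $d=0$. We fix a smooth $\chi:\R\to[0,1]$ that vanishes on
$(-\infty,1/2]$ and equals one on $[1,\infty)$.

\subsection{A limit for all causal controllers}
By a \emph{causal controller} we mean any map from continuous signals $X$ to
measurable, locally bounded signals $U$, such that $U(t)$ depends only on $X$
restricted to $[0,t]$. It may have unlimited memory and may learn online. If
several plants share one predictor, then a design that uses this predictor and
full knowledge of the family is a single causal controller.

\begin{theorem}\label{thm:lower}
Fix $m$, the delays, and $\mu_0,\epsilon,\varphi>0$. Suppose that
\[
\epsilon>\mu_0\qquad\text{or}\qquad\varphi<D.
\]
Then there are a family $(f_\sigma)$ of smooth plants on $\R^3$ and a smooth
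$\kappa$ with the following properties.
\begin{enumerate}
\item[(i)] Each $(f_\sigma,\kappa)$ satisfies Assumptions \ref{as:gas} and
\ref{as:fc}, is ISS, and has forward complete partially closed loops. For gains
$(\beta,\alpha,\infty)$ independent of $\sigma$, its margin satisfies
$\mu(r)\ge\mu_0$ for all $r$.
\item[(ii)] One map $\hat\cP$ is an $\epsilon$-predictor of horizon $\varphi$
for every $f_\sigma$, on all states and inputs.
\item[(iii)] There is an initial state such that, with zero input history,
every causal controller produces an unbounded solution for some $\sigma$.
\end{enumerate}
\end{theorem}

Thus $\mu(r)$ in \eqref{eq:threshold} cannot be replaced by any larger function
of the margin, even with longer horizons or other controllers. For horizons
below $D$, no positive threshold depends on the margin alone. This applies to
the horizons $D_1$ and $D_i-D_{i-1}$ used in \cite{BBKS}, unless all delays are
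equal. The statement concerns the worst case, and a particular plant may
tolerate more.

\begin{proof}
\emph{Construction.}
Choose $b\in(0,\epsilon)$ and $\lambda\ge0$ with $be^\lambda>\mu_0$, taking
$\lambda=0$ if $\varphi\ge D$. Choose $\mu_0<\mu_1<\mu_2<be^\lambda$. Choose
$\omega\in(0,D/3)$, with $D-3\omega>\varphi$ if $\varphi<D$. Take $a>0$ and
$\nu\in(0,b]$ small, and then $\ell\ge D+\varphi$ large, so that
\begin{equation}\label{eq:par}
e^\lambda\big(be^{-aD}-\nu\big)\ge\mu_2,\qquad
2be^{\lambda-a(\ell-\omega)}\le\nu .
\end{equation}
The second inequality implies $\lambda<a\ell$. Put $A:=4\ell/\omega$, and
choose $\eta>0$ with $b+\eta(A+2)\varphi\le\epsilon$.

Let $\zeta\ge0$ be smooth, supported in $(0,\omega)$, with integral one. For a
sequence $\sigma=(\sigma_k)_{k\ge0}$ of signs $\pm1$, define
\[
g_\sigma(e^{-t}):=b\sum_{k\ge0}\sigma_k\zeta(t-k\ell),\qquad
H(e^{-t}):=\lambda\sum_{k\ge0}\zeta(t-k\ell-D+2\omega),\qquad t\in\R,
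\]
and let both functions vanish on $(-\infty,0]$. Let $S$ be smooth, odd,
nondecreasing and $1$-Lipschitz, with $S(\mu_2)=\mu_2$ and $|S|\le2\mu_2$. Let
$\psi:\R\to[0,1]$ be smooth, zero on $[-\mu_1,\mu_1]$, and one outside
$(-\mu_2,\mu_2)$. With $\langle x\rangle:=\sqrt{1+x^2}$, the plant $f_\sigma$
is
\begin{align*}
\dot\theta&=-\theta,\\
\dot y&=-ay+\chi(\theta e^{x/\eta})\big(H(\theta)y+g_\sigma(\theta)\big),\\
\dot x&=\eta\Big(-\tanh x+A\,\psi\big(v_m/\langle x\rangle-S(y)\big)\Big).
\end{align*}
We set $\kappa_m=\langle x\rangle S(y)$ and $\kappa_i=0$ for $i<m$. The vector
field is smooth because the factor $\chi$ vanishes on an open set containing
$\{\theta\le0\}$. On a bounded set it involves only finitely many $\sigma_k$,
so its local bounds and Lipschitz constants are uniform in $\sigma$.

\emph{Proof of (i).}
For any input, $\dot x$ is bounded and $y$ obeys a linear equation with bounded
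coefficients. This gives all the completeness claims. Under measurement errors
of size $\delta<\mu_0$,
\[
\big|v_m/\langle x\rangle-S(y)\big|\le\delta+2\mu_2\delta/\langle x\rangle .
\]
So the term with $\psi$ vanishes whenever $|x|\ge A_1\delta$, where
$A_1:=2\mu_2/(\mu_1-\mu_0)$. It follows that
\[
|x(t)|\le\operatorname{arsinh}\big(e^{-\eta t}\sinh|x(0)|\big)+A_1\delta,
\qquad|\theta(t)|=e^{-t}|\theta(0)|.
\]
The integral of $H(\theta(\cdot))$ over an interval of length $T$ is at most
$\lambda(1+T/\ell)$. Hence the transition factor of the $y$-equation over that
interval is at most $e^\lambda e^{-(a-\lambda/\ell)T}$. Its forcing
$\chi g_\sigma$ is bounded and vanishes near $(\theta,x)=0$. It is therefore at
most a constant times $|\theta|+|x|$, uniformly in $\sigma$. Variation of
constants, with the integral split at $t/2$, bounds $|y(t)|$ by a
$\mathcal{KL}$ function of the initial state plus a multiple of $\delta$. This
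gives the common gains, and $\delta=0$ gives Assumption \ref{as:gas}.

If $v_m=\kappa_m+w$, the term with $\psi$ vanishes for $|x|\ge\|w\|/\mu_1$. The
same argument then proves ISS.

\emph{Proof of (ii).}
Let $\hat\cP$ be the exact predictor of the plant with $g_\sigma$ replaced by
zero. From a given state, both plants have the same $\theta(\cdot)$. If
$g_\sigma(\theta(\cdot))$ vanishes on $[0,\varphi]$, their solutions coincide.

Otherwise this interval meets exactly one pulse of $g_\sigma$, since
$\ell-\omega>\varphi$. Moreover $H(\theta(\cdot))=0$ on it. Indeed, either
$\lambda=0$, or the pulses of $H$ are more than $\varphi$ time units away from
those of $g_\sigma$. The $y$-components thus differ by at most $b$. Both values
of $\dot x$ lie in $[-\eta,\eta(A+1)]$, so the $x$-components differ by at most
$\eta(A+2)\varphi$. The total error is at most $\epsilon$.

\emph{Proof of (iii).}
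Start from $(\theta,y,x)=(1,0,2\eta\ell)$ and fix a causal controller. For each
$\sigma$, the closed loop has a unique solution, by the method of steps. Its
restriction to $[0,k\ell]$ depends only on $\sigma_0,\dots,\sigma_{k-1}$. We
choose the signs successively so that
\begin{equation}\label{eq:ind}
x(k\ell)\ge(k+2)\eta\ell,\qquad|y(k\ell)|\le\nu .
\end{equation}
This holds for $k=0$. Suppose it holds for $k$. The input $v_m$ on
$W_k:=[k\ell+D-\omega,k\ell+D]$ was sent no later than $k\ell$, so it is
determined by the signs already chosen. Choose $\sigma_k$ such that
$\sigma_kv_m\le0$ on a subset of $W_k$ of measure at least $\omega/2$.

Since $\dot x\ge-\eta$, we have $x(t)/\eta\ge(k+1)\ell\ge t$ on
$[k\ell,(k+1)\ell]$. As $\theta=e^{-t}$, the factor $\chi$ equals one there.
Solving the $y$-equation and using \eqref{eq:par} gives
\[
\sigma_ky\ge e^\lambda\big(be^{-aD}-\nu\big)\ge\mu_2\ \text{ on }W_k,\qquad
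|y((k+1)\ell)|\le(\nu+b)e^{\lambda-a(\ell-\omega)}\le\nu .
\]
On the chosen subset of $W_k$ we thus have
$\sigma_k(S(y)-v_m/\langle x\rangle)\ge\mu_2$, so $\psi=1$ there. Therefore
\[
x((k+1)\ell)-x(k\ell)\ge\eta(-\ell+A\omega/2)=\eta\ell .
\]
This proves \eqref{eq:ind} for $k+1$, and hence $x(k\ell)\to\infty$.
\end{proof}

\subsection{Two examples for the cascaded law}
We finally show that the conclusions of Theorem \ref{thm:main} fail for the law
$U_i=\kappa_i(\hat P_i)$ of \cite{BBKS}. They fail even when each $\hat P_i$ is
within $\epsilon$ of the exact $P_i$, so the improvement does not come only
from using a longer horizon. Write $\Delta:=D_m-D_1$.

\begin{example}[Amplification]\label{ex:lin}
Let $m\ge2$ and $\dot X=2X+\sum_iv_i$, with $\kappa_1=-X$, $\kappa_m=-2X$, and
all other $\kappa_i=0$. The loop \eqref{eq:free} is
$\dot\xi=-\xi-e_1-2e_m$. Theorem \ref{thm:main} therefore gives
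$\limsup|X|\le3\be$, for all $m$ and all delays.

Now apply $U_i=\kappa_i(P_i+\epsilon_i)$ with constant biases $\epsilon_i$.
Since $P_1(t)=X(t+D_1)$, we have $v_1=-X-\epsilon_1$ from time $D_1$ on. On
$[t+D_1,t+D_m]$, the curve $p$ of \eqref{eq:exact} thus satisfies
$(X-p)'=(X-p)-\epsilon_1$, with zero initial value. Hence
$P_m(t)=X(t+D_m)+(e^\Delta-1)\epsilon_1$, and for $t\ge D_m$
\[
\dot X=-X-(2e^\Delta-1)\epsilon_1-2\epsilon_m .
\]
If all $\epsilon_i=\epsilon$, then $|X|\to(2e^\Delta+1)\epsilon$. If instead
each stage of the cascade adds a bias $\epsilon$, then $\epsilon_1=\epsilon$
and $\epsilon_i=e^{D_i-D_{i-1}}\epsilon_{i-1}+\epsilon$. In that case
$\epsilon_m\ge m\epsilon$, and the limit of $|X|$ is at least
$(2e^\Delta+2m-1)\epsilon$.
\end{example}

\begin{example}[Divergence]\label{ex:div}
Let $m=2$ and $\Delta>1/2$, and consider
\[
\dot y=v_1,\qquad\dot x=\chi\big(x(y+v_1)\big)\,x+v_2,\qquad
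\kappa_1=-y,\quad\kappa_2=-2x .
\]
The plant and its partially closed loops have linear growth. With
$v=\kappa+w$, we have $\dot y=-y+w_1$ and $\frac{d}{dt}|x|\le-|x|+|w_2|$
almost everywhere, so the loop is ISS. All assumptions of \cite{BBKS} hold.
Since $\kappa$ is linear, $\mu\equiv\infty$, and Theorem \ref{thm:main} applies
for every $\epsilon$ and every radius.

Let the first stage of the cascade have the constant error $(-\epsilon,0)$ in
$(y,x)$, and let the second stage be exact. The second stage integrates
$y'=-y$, $x'=v_2$, so $\hat P_2-P_2=(-\epsilon e^{-\Delta},0)$. The feedback is
\[
v_1(t+D_1)=\epsilon-y(t+D_1),\qquad
v_2(t+D_2)=-2\Big(x(t+D_1)+\int_{t+D_1}^{t+D_2}v_2(s)\,ds\Big).
\]
For $\lambda>0$ and $t\ge0$, take
\[
y\equiv\epsilon,\qquad v_1\equiv0,\qquad x(t)=e^{\lambda t}/\epsilon,\qquad
v_2=(\lambda-1)x .
\]
These functions satisfy the plant equations and the first feedback relation.
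They satisfy the second exactly when
\[
(\lambda-1)(\lambda+2)+2e^{-\lambda\Delta}=0 .
\]
The left side vanishes at $\lambda=0$, has slope $1-2\Delta<0$ there, and is
positive at $\lambda=1$. So it has a root in $(0,1)$. The closed loop therefore
has an exponentially growing solution for every $\epsilon>0$.
\end{example}

In Example \ref{ex:div}, $\kappa_2(\hat P_2)=\kappa_2(P_2)$. The target system
of \cite[Lemma 11]{BBKS} would then force $v_2=-2x$ after time $D_2$, whereas
$v_2=(\lambda-1)x$. That lemma omits the effect of errors in the fast channels
on the later predictors. The example also rules out \eqref{eq:old} with $\beta$
and $\alpha_1$ independent of $\overline{\mathcal B}$. It does not contradict a
version in which they depend on $\overline{\mathcal B}$.

\section{Conclusion and Future Work}
For forward complete plants with a globally stabilizing, locally Lipschitz
feedback, one black-box predictor spanning the longest delay compensates any
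number of distinct delays. Its error need only lie below the measurement-error
margin of the delay-free loop (Theorem \ref{thm:main}), and neural operators
can meet this requirement (Theorem \ref{thm:no}). In the worst case, neither
the error bound nor the horizon can be relaxed (Theorem \ref{thm:lower}). We
have not optimized the disturbance gain or the cost of a sweep. These
questions, together with uncertain and time-varying delays, remain for future
work.

\end{document}
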